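\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vmin}{\underline{v}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Distributed Algorithm with Self-Selected Weights for Solving a Linear Algebraic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mou, Liu and Morse showed that $m$ agents, each holding some rows of a solvable equation $Ax=b$, can solve it exponentially fast by averaging and projecting, provided their directed neighbor graphs are jointly strongly connected over successive windows of a fixed length $l$. Their algorithm can take time exponential in $m$, and it can fail if the windows grow. It is shown here that both limitations disappear if each agent keeps and transmits one additional scalar, from which it selects its averaging weights. No labels, out-degrees, step sizes or network parameters are used. Whenever the arcs that occur infinitely often form a strongly connected graph, all estimates converge to one solution, from any initial estimates satisfying the agents' own equations and any initial scalars. The error bound shrinks by a factor depending only on the partitioned matrix $A$ each time information has passed from every agent to every other, however long this takes. With windows of length $l$, relative accuracy $\epsilon$ is reached in $O(m^2l^2\kappa^2\log(2/\epsilon))$ steps, where $\kappa$ is a condition number. On every fixed strongly connected graph, the worst case rate is asymptotically the best attainable with any convex averaging weights as $\kappa\to\infty$, leading constant included. With a particular local initialization, the minimum norm solution is found under a still weaker connectivity condition, which is necessary for any deterministic algorithm that must work from every starting time.
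\end{abstract}

\begin{IEEEkeywords}
Distributed Algorithms; Linear Equations; Directed Networks; Convergence Rate.
\end{IEEEkeywords}

\section{Introduction}

When the rows of a linear equation are scattered over a network, a simple way to solve it is for each agent to average its neighbors' estimates and project the result on the solution set of its own rows. The main theorem of Mou, Liu and Morse \cite{mlm} says that this converges exponentially fast even when links are one-way and change with time, as long as information crosses the network within a bounded time.

The weak point of averaging is that it dilutes. What an agent hears once can be washed out by what it hears often, and what has to travel far can be attenuated at every hop. Better weights would help, but an agent who sees only estimates cannot tell which of them deserves attention. This paper shows that one more number per agent is enough to tell.

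\section{The Problem}\label{prob}

There are $m>1$ agents. Agent $i$ knows a real pair $(A_i,b_i)$, where $A_i$ has $n$ columns. Stacking these pairs gives an equation $Ax=b$, which is assumed to be solvable. At each time $t\in\{1,2,\ldots\}$, agent $i$ receives the current states of the agents in a set $\cN_i(t)$ containing $i$. The \emph{neighbor graph} $\N(t)$ has an arc $(j,i)$ when $j\in\cN_i(t)$. Agent $i$ holds an estimate $x_i(t)$ in the set $\X_i=\{x:A_ix=b_i\}$. The goal is for all estimates to tend to one point of $\X=\bigcap_i\X_i$.

Write $\Pi_i$ for the nearest point map onto $\X_i$. We are concerned with updates of the form
\begin{equation}\label{family}
x_i(t+1)=\Pi_i\Big(\sum_{j\in\cN_i(t)}w_{ij}(t)x_j(t)\Big),\qquad w_{ij}(t)\ge0,\quad\sum_{j\in\cN_i(t)}w_{ij}(t)=1,
\end{equation}
which were studied with doubly stochastic weights in \cite{nop}. The algorithm of \cite{mlm} is \eqref{family} with equal weights. Theorem 1 of \cite{mlm} gives convergence at some geometric rate $\lambda<1$ when the graph sequence is \emph{repeatedly jointly strongly connected}. This means that, from some time $\tau_0$ on, the union of the graphs in each successive window of some fixed length $l$ is strongly connected. The explicit bound of \cite{mlm}, which assumes $l=1$ and a unique solution, has $1-\lambda\le m^{1-(m-1)^2}$.

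Much has been added since. Liu, Morse, Nedi\'c and Ba\c{s}ar \cite{lmnb} found the exact connectivity condition for exponential convergence when some agents are redundant, and improved the rate bound. Their condition still involves windows of bounded length. Delays are treated in \cite{async} and random graphs in \cite{yi}. Nedi\'c and Liu \cite{nl} obtained rates in terms of a lower bound on an absolute probability sequence, which on directed graphs can be exponentially small in $m$. Unbounded windows can be tolerated if interactions are reciprocal \cite{pcc} or, for consensus and push-sum, if the windows grow slowly \cite{ops}.

The exponential dependence on $m$ is real, as an example of a familiar kind shows \{cf.\ \cite{ot}\}. Let $n=1$, let agent $1$ have the equation $x=0$, and let $A_i=0$ and $x_i(1)=1$ for $i>1$. Take $\cN_1=\{1,m\}$ and $\cN_i=\{i-1,i,m\}$ for $i>1$. With equal weights, induction on $t$ gives
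\[
1-x_i(t)\le2^{1-i}+(t-1)2^{1-m}\quad(i<m),\qquad 1-x_m(t)\le(t-1)2^{1-m}.
\]
Thus at least $2^{m-2}$ steps are needed to halve the error.

We shall describe a local way of choosing the weights in \eqref{family}. It uses states and messages of $n+1$ numbers and no knowledge of the network, and it
\begin{enumerate}
\item converges from every initial state whenever the arcs occurring infinitely often form a strongly connected graph, geometrically in the number of times information has crossed the network \{Theorem \ref{main}\};
\item needs, under the hypothesis of \cite{mlm}, a number of steps per digit which is polynomial in $m$, $l$ and a condition number $\kappa$, and which for fixed $A$ is at most linear in $l$ \{Corollary \ref{poly}\};
\item finds the minimum norm solution, if suitably initialized, under a connectivity condition weaker than that of \cite{lmnb} and necessary for success from every starting time \{Theorem \ref{weak}\};
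\item has, on every fixed strongly connected graph and asymptotically as $\kappa\to\infty$, the best worst case rate of all updates \eqref{family}, even those whose weights are chosen by a planner who knows the solution \{Theorem \ref{sharp}\}.
\end{enumerate}
We know of no earlier result of the first or fourth kind for \eqref{family}. The optimality claim concerns \eqref{family} only. Methods which extrapolate are not covered by it, and agents who exchange whole subspaces \cite{pcb} or remember all past messages \cite{mot} can terminate in finite time.

Several ingredients have precedents. Our update is a weighted, constrained form of the circumcenter rule for rendezvous \cite{ando}, and it merges quadratics in the manner of the optimal quadratic averaging of \cite{dfr}. Sums of squared steps serve as a measure of progress in Gearhart--Koshy acceleration \cite{hr}, and local optimal values increase along arcs in cutting-plane consensus \cite{bna}. The closest precedent for our polynomial bound is the analysis by Kearns, Roth and Ryu \cite{krr} of regression along a path, sharpened in \cite{bateni}. Lemma \ref{route} is their telescoping argument. In their setting every state is an exact orthogonal projection of the target, whereas here the initial states are arbitrary. Telescoping also gives bounds which deteriorate as the windows grow. We overcome this by an induction over groups of agents, in the spirit of work on unrestricted products of projections \cite{bauschke,gt}.

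\section{The Algorithm}\label{alg}

Give agent $i$ a real number $v_i(t)$, called its \emph{level}, and regard its state $(x_i(t),v_i(t))$ as the paraboloid
\[
\phi_i(y,t)=v_i(t)+|y-x_i(t)|^2,\qquad y\in\R^n.
\]
Among the solutions of its own equation, agent $i$ moves to the one at which the upper envelope of its neighbors' paraboloids is lowest. It takes the height there as its new level:
\begin{equation}\label{rule}
x_i(t+1)=\mathop{\rm argmin}_{y\in\X_i}\ \max_{j\in\cN_i(t)}\phi_j(y,t),\qquad
v_i(t+1)=\min_{y\in\X_i}\ \max_{j\in\cN_i(t)}\phi_j(y,t).
\end{equation}
The envelope is strongly convex, so the minimizer exists and is unique. By an \emph{initial state} we mean any choice of $x_i(1)\in\X_i$ and $v_i(1)\in\R$ for all $i$. An agent who hears only itself does not change its state.

The idea is that disagreement forces levels up, and that a high level passes through the network undiluted, as a maximum does. On the other hand, the height of the envelope above a solution never rises, so there is only a limited amount of room for the levels to climb.

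Lemma \ref{step} below shows that \eqref{rule} is an instance of \eqref{family}. Since the $\phi_j$ have the same quadratic part, computing \eqref{rule} is a convex quadratic program with one inequality per neighbor. For example, suppose agent $i$ has a single other neighbor $j$, and that $p=\Pi_i(x_j)$ differs from $x_i$. Then its new estimate is $x_i+w(p-x_i)$, where $w$ is the point of $[0,1]$ nearest to
\[
\frac12+\frac{v_j+|x_j-p|^2-v_i}{2|p-x_i|^2}.
\]

\section{Organization}

The three main theorems are stated in \S\ref{results} and proved in \S\ref{analysis}. The technical core is Proposition \ref{key}. It says that if the levels rise only a little over an interval, of whatever length, then the estimates were already near a common solution. It is applied in \S\ref{suff} and proved in \S\ref{just}. Necessity is discussed in \S\ref{nec} and the optimal rate in \S\ref{rate}. Tracking, asynchronous operation and inequalities are taken up in \S\ref{track}--\S\ref{ineq}.

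\subsection{Notation}

We write $\mathbf m=\{1,\ldots,m\}$, use a prime for transposition, and let $|\cdot|$ denote the Euclidean norm and the matrix norm it induces. For nonempty $\cS\subset\mathbf m$, put $\X_\cS=\bigcap_{i\in\cS}\X_i$ and let $\kappa_\cS$ be the least number, not less than $1$, such that
\begin{equation}\label{kappa}
\dist(y,\X_\cS)\le\kappa_\cS\max_{i\in\cS}\dist(y,\X_i),\qquad y\in\R^n.
\end{equation}
The \emph{condition number} of the equation is $\kappa=\kappa_{\mathbf m}$, and we put $\bar\kappa=\max_\cS\kappa_\cS$. These numbers depend only on the kernels of the $A_i$. If $A\ne0$ and $\sigma$ is its least nonzero singular value, then
\[
\sigma^2\dist(y,\X)^2\le|Ay-b|^2\le m|A|^2\max_i\dist(y,\X_i)^2 .
\]
Hence $\kappa\le\sqrt m\,|A|/\sigma$. Every $\kappa_\cS$ is finite for the same reason.

\section{Synchronous Operation}\label{results}

For $s\le t$, a \emph{route} from $j$ to $i$ over $[s,t]$ is a sequence $j=i_s,i_{s+1},\ldots,i_t=i$ such that $(i_\tau,i_{\tau+1})$ is an arc of $\N(\tau)$ for $s\le\tau<t$. Let $\J_i(s,t)$ be the set of all $j$ for which there is such a route. The interval $[s,t]$, whose length is $t-s$, is \emph{complete} if $\J_i(s,t)=\mathbf m$ for all $i$.

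Across a window whose graphs have a strongly connected union, every nonempty proper subset of the agents hears from outside itself. Therefore $m-1$ successive windows of this kind form a complete interval. It follows that there are infinitely many successive complete intervals if and only if the arcs which occur infinitely often form a strongly connected graph. We then call the graph sequence \emph{recurrently strongly connected}.

For $d\ge1$ define
\begin{equation}\label{gamma}
\gamma(d)=\max\left\{\frac1{d(\kappa+2)^2},\ \frac1{(\bar\kappa+2)^{2(m-1)}}\right\}.
\end{equation}
Note that the second term does not depend on $d$. Our main result is the following.

\begin{theorem}\label{main}
Let the agents follow \eqref{rule} from any initial state, and put $R=\min_{z\in\X}\max_i|x_i(1)-z|$. Suppose the graph sequence is recurrently strongly connected, and let $t_0<t_1<\cdots$ be any times for which every $[t_{k-1},t_k]$ is complete. Then all $x_i(t)$ converge to the same solution $x^*$ of $Ax=b$, and
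\begin{equation}\label{bound}
|x_i(t)-x^*|^2\le4R^2\prod_{q=2}^k\big(1-\gamma(t_q-t_{q-1})\big),\qquad i\in\mathbf m,\quad k\ge1,\quad t\ge t_k.
\end{equation}
\end{theorem}

The bound does not involve the initial levels. Under the hypothesis of \cite{mlm} one may take $t_k=\tau_0+k(m-1)l$, and the inequality $1-\gamma\le e^{-\gamma}$ gives the following.

\begin{corollary}\label{poly}
Suppose the graph sequence is repeatedly jointly strongly connected with windows of length $l$ starting at $\tau_0$. Let $d=(m-1)l$ and $0<\epsilon<1$. Then in Theorem \ref{main}, $|x_i(t)-x^*|\le\epsilon R$ for all $i$ as soon as
\[
t\ge\tau_0+2d+2\min\big\{d^2(\kappa+2)^2,\ d(\bar\kappa+2)^{2(m-1)}\big\}\ln\frac2\epsilon .
\]
\end{corollary}

If the data are redundant, an agent need not hear from everyone. Call $[s,t]$ \emph{adequate} if
\[
\bigcap_{j\in\J_i(s,t)}\ker A_j=\ker A\qquad\text{for every }i\in\mathbf m.
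\]
Let $\bar\gamma(d)$ be given by \eqref{gamma} with $\bar\kappa$ in place of $\kappa$.

\begin{theorem}\label{weak}
Let $x^\dagger$ be the minimum norm solution of $Ax=b$.
\begin{enumerate}
\item Suppose there are times $t_0<t_1<\cdots$ for which every $[t_{k-1},t_k]$ is adequate. Let the agents follow \eqref{rule}, with $x_i(1)=\Pi_i(0)$ and $v_i(1)=|x_i(1)|^2$. Then
\[
|x_i(t)-x^\dagger|^2\le|x^\dagger|^2\prod_{q=1}^k\big(1-\bar\gamma(t_q-t_{q-1})\big),\qquad i\in\mathbf m,\quad t\ge t_k.
\]
\item Suppose there are no such times. Then there is a time $s$ such that no deterministic distributed algorithm started at $s$, whatever its memory and messages, makes all estimates converge to a solution for every $b$ in the range of $A$.
\end{enumerate}
\end{theorem}

The condition of \cite{lmnb} asks that, in each window of a fixed length, every set $\cS$ with $\X_\cS\ne\X$ hear from outside itself. It also asks for rooted windows when the solution is not unique. Any $m-1$ successive windows with the first property form an adequate interval. So Theorem \ref{weak} applies to all the sequences allowed in \cite{lmnb}, and it needs neither a bound on the lengths nor roots. It does need its special initialization: an agent with $A_i=0$ and a very high initial level, whom nobody hears, never moves.

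Finally, let $\N$ be a fixed strongly connected graph of diameter $d$. Call points $u_1,\ldots,u_m$ of a Euclidean space an \emph{admissible placement} if, for every directed cycle $\mathbb C$ of $\N$,
\begin{equation}\label{adm}
\sum_{(j,i)\in\mathbb C}|u_i-u_j|^2\le\text{the number of arcs of }\mathbb C .
\end{equation}
Let $\chi=\chi(\N)$ be the supremum, over admissible placements, of the squared radius of the smallest ball containing the points. It is a directed relative of the unfolding problem in \cite{sbxd}.

A closed walk splits into cycles, so \eqref{adm} holds for closed walks too. Any two vertices lie on a closed walk with at most $2d$ arcs, and the Cauchy--Schwarz inequality then gives $|u_i-u_j|\le d$. Thus $0<\chi\le d^2$, and by compactness the supremum is attained in $\R^m$. If all arcs are bidirectional, placing each vertex on a line at its distance from one end of a diameter shows that $\chi\ge d^2/4$.

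\begin{theorem}\label{sharp}
Let $\N(t)=\N$ be fixed and strongly connected, with diameter $d$.
\begin{enumerate}
\item There is a constant $C$, depending only on $\N$, with the following property. For every solvable equation with condition number $\kappa$ and every initial state, the estimates generated by \eqref{rule} satisfy, as $t\to\infty$,
\[
|x_i(t)-x^*|=O\left(\exp\Big(-\frac{t}{2\chi\kappa^2(1+C\kappa^{-1/3})}\Big)\right).
\]
\item For every $\kappa\ge3$ there are an equation in $m+1$ unknowns, with condition number $\kappa$ and unique solution $0$, and initial estimates of norm $1$, such that every choice of weights in \eqref{family} gives
\[
|x_i(t)|\ge\exp\Big(-\frac{t+d}{2\chi(\kappa^2-5)}\Big),\qquad i\in\mathbf m,\quad t\ge1.
\]
\end{enumerate}
\end{theorem}

So the best worst case time constant available to \eqref{family} on $\N$ is $(2+o(1))\chi\kappa^2$ as $\kappa\to\infty$, and \eqref{rule} attains it without knowing $\N$ or $\kappa$.

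The second part also bears on Corollary \ref{poly}. Let a bidirectional path be present at every $l$th step, with only self-arcs in between. Then for $\kappa\ge3$ every choice of weights needs $\Omega(m^2l\kappa^2)$ steps per digit in the long run. The polynomial bound of the corollary is therefore optimal for \eqref{family} up to an absolute constant when $l=1$, and up to a factor $O(l)$ in general.

\section{Analysis}\label{analysis}

We begin with what happens in a single step.

\begin{lemma}\label{step}
Under \eqref{rule}, there are weights for which \eqref{family} holds and for which
\begin{equation}\label{avg}
\phi_i(y,t+1)=\sum_{j\in\cN_i(t)}w_{ij}(t)\phi_j(y,t),\qquad y\in\X_i.
\end{equation}
Moreover,
\begin{align}
|x_i(t+1)-y|&\le\max_{j\in\cN_i(t)}|x_j(t)-y|,&&y\in\X_i,\label{ball}\\
|x_i(t+1)-x_j(t)|^2&\le v_i(t+1)-v_j(t),&&j\in\cN_i(t).\label{arc}
\end{align}
\end{lemma}

\pf{Lemma \ref{step}} Put $p=x_i(t+1)$. The subdifferential of the envelope at $p$ is the convex hull of the gradients $2(p-x_j(t))$ of those $\phi_j$ for which $\phi_j(p,t)=v_i(t+1)$. Since $p$ is optimal, there are convex weights $w_{ij}(t)$, supported on these indices, such that $\bar x=\sum_jw_{ij}(t)x_j(t)$ satisfies $(p-\bar x)'(y-p)\ge0$ for all $y\in\X_i$. This says that $p=\Pi_i(\bar x)$, which is \eqref{family}. Expanding about $p$ gives
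\begin{equation}\label{expand}
\sum_jw_{ij}(t)\phi_j(y,t)=v_i(t+1)+|y-p|^2+2(p-\bar x)'(y-p).
\end{equation}
The last term vanishes on $\X_i$ because $\X_i$ is affine, so \eqref{avg} holds. Inequality \eqref{ball} follows from \eqref{family}, since $\Pi_i$ is nonexpansive and fixes $y$. Inequality \eqref{arc} is the statement that $\phi_j(p,t)\le v_i(t+1)$. \done

\begin{lemma}\label{route}
If $j\in\J_i(s,t)$, then $v_j(s)\le v_i(t)$ and
\[
|x_i(t)-x_j(s)|^2\le(t-s)\big(v_i(t)-v_j(s)\big).
\]
\end{lemma}

\pf{Lemma \ref{route}} Add \eqref{arc} along a route. The squared lengths of its $t-s$ steps sum to at most $v_i(t)-v_j(s)$. Now apply the triangle and Cauchy--Schwarz inequalities. \done

Our Lyapunov function is the room left for the levels to climb. Define
\[
\Phi(y,t)=\max_{i\in\mathbf m}\phi_i(y,t),\qquad\vmin(t)=\min_{i\in\mathbf m}v_i(t),\qquad G(t)=\min_{y\in\X}\Phi(y,t)-\vmin(t).
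\]

\begin{lemma}\label{gap}
For any graph sequence, $G$ is nonnegative and nonincreasing, and the following hold.
\begin{enumerate}
\item For each $t$ there is a $z(t)\in\X$ such that $|x_i(\tau)-z(t)|^2\le G(t)$ for all $i$ and all $\tau\ge t$.
\item Let $s<t$, $\Delta=\vmin(t)-\vmin(s)$ and $M\ge1$. If $\Phi(z,s)\le\vmin(t)+(M-1)\Delta$ for some $z\in\X$, then $G(t)\le(1-1/M)G(s)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{gap}} Clearly $G\ge0$. By \eqref{avg}, $\Phi(y,t)$ is nonincreasing in $t$ for each $y\in\X$. By \eqref{arc} with $j=i$, $\vmin(t)$ is nondecreasing. Hence $G$ is nonincreasing. If $z(t)$ minimizes $\Phi(\cdot,t)$ over $\X$ and $\tau\ge t$, then
\[
|x_i(\tau)-z(t)|^2\le\Phi(z(t),\tau)-v_i(\tau)\le\Phi(z(t),t)-\vmin(t)=G(t).
\]
In the second statement, the hypothesis gives $G(s)\le M\Delta$, while the monotonicity of $\Phi$ gives $G(t)\le G(s)-\Delta$. The conclusion follows. \done

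\subsection{Recurrent Connectivity is Sufficient}\label{suff}

To apply Lemma \ref{gap} we need a solution close to the estimates at the start of an interval. The next result, which is proved in \S\ref{just}, supplies one.

\begin{proposition}\label{key}
Let the agents follow \eqref{rule}, with any initial state and any graph sequence. Fix $s<t$ and $i\in\mathbf m$, and put $\J=\J_i(s,t)$, $\Delta=v_i(t)-\vmin(s)$ and
\[
M=\min\big\{(t-s)(\kappa_\J+2)^2,\ (\bar\kappa+2)^{2(m-1)}\big\}.
\]
Then there is a $z\in\X_\J$ such that $|x_j(s)-z|^2\le(M-1)\Delta$ for all $j\in\J$.
\end{proposition}

\pf{Theorem \ref{main}} Let $[s,t]$ be complete and choose $i$ with $v_i(t)=\vmin(t)$. In Proposition \ref{key} we then have $\J=\mathbf m$, $z\in\X$ and $1/M=\gamma(t-s)$. By Lemma \ref{route}, $v_j(s)\le\vmin(t)$ for all $j$. Hence $\Phi(z,s)\le\vmin(t)+(M-1)\Delta$, and Lemma \ref{gap} gives
\begin{equation}\label{contract}
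G(t)\le\big(1-\gamma(t-s)\big)G(s).
\end{equation}

The first complete interval is used differently, to eliminate the initial levels. Let $y\in\X$ attain the minimum which defines $R$. By \eqref{ball}, $|x_j(t_0)-y|\le R$ for all $j$. Since also $v_j(t_0)\le\vmin(t_1)$ for all $j$,
\[
G(t_1)\le\Phi(y,t_0)-\vmin(t_1)\le R^2 .
\]
Together with \eqref{contract} this yields $G(t_k)\le R^2\prod_{q=2}^k(1-\gamma(t_q-t_{q-1}))$. This tends to zero because $\gamma$ has a positive lower bound.

By Lemma \ref{gap}, all estimates from time $t_k$ on lie in a closed ball of radius $\sqrt{G(t_k)}$ centered in $\X$. They therefore have a common limit $x^*\in\X$. The limit lies in each of these balls, which proves \eqref{bound}. \done

\pf{Theorem \ref{weak}, part 1} By the theorem of Pythagoras, the initialization gives $\phi_i(y,1)=|y|^2$ on $\X_i$. It follows from \eqref{avg} that
\begin{equation}\label{same}
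\phi_i(y,t)=|y|^2,\qquad y\in\X,\quad i\in\mathbf m,\quad t\ge1 .
\end{equation}
Thus $G(t)=|x^\dagger|^2-\vmin(t)=\max_i|x_i(t)-x^\dagger|^2$, and $G(1)\le|x^\dagger|^2$.

Let $[s,t]$ be adequate, with $s<t$, and choose $i$ with $v_i(t)=\vmin(t)$. In Proposition \ref{key} we now have $\X_\J=\X$ and $1/M\ge\bar\gamma(t-s)$. Since $i\in\J$, \eqref{same} gives $\Phi(z,s)=\phi_i(z,s)\le\vmin(t)+(M-1)\Delta$. By Lemma \ref{gap}, $G(t)\le(1-\bar\gamma(t-s))G(s)$. Applying this to each $[t_{q-1},t_q]$ completes the proof. \done

\subsection{Adequate Intervals and Additional State are Necessary}\label{nec}

\pf{Theorem \ref{weak}, part 2} By hypothesis there is an $s$ such that no interval $[s,t]$ with $t>s$ is adequate. The sets $\J_i(s,t)$ increase with $t$, so they are eventually constant. For some $i$, the limiting set $\J$ admits a vector $z$ with $Az\ne0$ and $A_jz=0$ for all $j\in\J$. The equations $Ax=0$ and $Ax=Az$ give the same data to all agents in $\J$, and nothing sent by any other agent from time $s$ on can reach agent $i$. So agent $i$ produces the same estimates for both equations. But their solution sets are disjoint. \done

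The levels cannot simply be dropped in favor of a cleverer function of the estimates. The following adapts a standard counterexample for consensus \cite{bhot}.

\begin{proposition}\label{need}
Suppose each agent chooses its weights in \eqref{family} by one fixed function of its own data, its own estimate and the unlabeled current estimates of its other neighbors. Then there are a solvable scalar equation, initial estimates and a recurrently strongly connected graph sequence, with at most three agents, for which the estimates do not all converge to a solution.
\end{proposition}

\pf{Proposition \ref{need}} Let $f(x,y)$ be the next estimate of an agent with zero data and estimate $x$, whose only other neighbor has estimate $y$. Suppose that for some $x$ and $y$ the iterates of $f(\cdot,y)$ starting at $x$ do not tend to $y$. Then the rule fails for two agents who always hear each other, one with zero data and one whose equation has the unique solution $y$.

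Otherwise take three agents. Agent $1$ has the equation $x=0$, while agents $2$ and $3$ have zero data and start at $1$. In stage $k=1,2,\ldots$, agent $2$ first hears agent $1$ once. It then hears agent $3$, at least once and until $|x_2-x_3|\le2^{-k-1}$. Finally agents $1$ and $3$ hear agent $2$ once. The union of the graphs in each stage is strongly connected. In stage $k$ the estimate $x_3$ changes by at most $2^{-k-1}$, so it never falls below $1/2$. \done

\subsection{Justification for Proposition \ref{key}}\label{just}

Over a long interval, small steps could in principle carry an estimate a long way while the levels hardly rise. The reason they cannot is that a group of agents who hear only each other is trapped near a solution of its own joint equations. The group can escape only by meeting another group, and there are at most $m-1$ such mergers.

\begin{lemma}\label{merge}
Let $s<t$, $\delta\ge0$ and $\emptyset\ne\J\subset\mathbf m$, and let the agents follow \eqref{rule}. Suppose that for all $k\in\J$ and $s\le\tau<t$ we have $\cN_k(\tau)\subset\J$ and
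\begin{equation}\label{small}
|x_k(\tau+1)-x_j(\tau)|\le\delta,\qquad j\in\cN_k(\tau).
\end{equation}
Suppose also that the union of $\N(s),\ldots,\N(t-1)$, restricted to $\J$, is connected when directions are ignored. Then there is a $z\in\X_\J$ such that
\[
|x_j(s)-z|\le\big((\bar\kappa+2)^{|\J|-1}-1\big)\delta,\qquad j\in\J.
\]
\end{lemma}

\pf{Lemma \ref{merge}} For nonempty $\cS\subset\J$ put $r_\cS=((\bar\kappa+2)^{|\cS|-1}-1)\delta$. Say that $\cS$ is \emph{confined up to $\tau$} if there is a $z_\cS\in\X_\cS$ such that
\[
|x_k(\sigma)-z_\cS|\le r_\cS,\qquad k\in\cS,\quad s\le\sigma\le\tau.
\]
We construct, for $\tau=s,\ldots,t$, successively coarser partitions of $\J$ into sets confined up to $\tau$. At $\tau=s$ we take singletons, with $z_{\{k\}}=x_k(s)$.

Suppose we have such a partition at a time $\tau<t$, and that an arc $(j,k)$ of $\N(\tau)$ joins two different parts $\cS$ and $\cT$. Put $p=x_k(\tau+1)$ and $\rho=\max\{r_\cS,r_\cT\}+\delta$. Both $j$ and $k$ belong to $\cN_k(\tau)$, so by \eqref{small}, $p$ is within $\delta$ of both $x_j(\tau)$ and $x_k(\tau)$. Hence
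\[
|p-z_\cS|\le\rho,\qquad|p-z_\cT|\le\rho.
\]
In particular $\dist(p,\X_h)\le\rho$ for every $h\in\cS\cup\cT$. By \eqref{kappa} there is a $z\in\X_{\cS\cup\cT}$ with $|p-z|\le\bar\kappa\rho$. Every $x_h(\sigma)$ with $h\in\cS\cup\cT$ and $s\le\sigma\le\tau$ is within $2\rho-\delta$ of $p$. It is therefore within $(\bar\kappa+2)\rho-\delta$ of $z$. Since $\rho\le(\bar\kappa+2)^{|\cS|+|\cT|-2}\delta$, this distance is at most $r_{\cS\cup\cT}$. Thus $\cS\cup\cT$ is confined up to $\tau$.

Merge parts in this way until no arc of $\N(\tau)$ joins two of them. Every agent in $\J$ then has all its neighbors at time $\tau$ in its own part $\cS$. By \eqref{ball} with $y=z_\cS$, each part is confined up to $\tau+1$. This completes the construction.

At time $t$, no arc of the union graph joins two parts. By connectedness the only part is $\J$, and the lemma follows. \done

\pf{Proposition \ref{key}} It suffices to find a suitable $z$ for each of the two terms defining $M$.

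By Lemma \ref{route}, $x_i(t)$ is within $\sqrt{(t-s)\Delta}$ of the point $x_j(s)\in\X_j$ for each $j\in\J$. Let $z$ be the point of $\X_\J$ nearest to $x_i(t)$. Then \eqref{kappa} gives
\[
|x_j(s)-z|^2\le(\kappa_\J+1)^2(t-s)\Delta\le\big((t-s)(\kappa_\J+2)^2-1\big)\Delta .
\]

For the second term we discard whatever does not influence agent $i$ at time $t$. For $s\le\tau\le t$, call the pair $(k,\tau)$ \emph{relevant} if $k\in\J_i(\tau,t)$. If $(k,\tau+1)$ is relevant and $\tau\ge s$, then so is $(j,\tau)$ for every $j\in\cN_k(\tau)$. In particular, because of the self-arcs, only agents in $\J$ occur in relevant pairs. For $s\le\tau<t$, replace $\cN_k(\tau)$ by $\{k\}$ whenever $(k,\tau+1)$ is not relevant, and run \eqref{rule} again from the same states at time $s$. By induction on $\tau$, the two runs agree at all relevant pairs.

We check that the new run satisfies the hypotheses of Lemma \ref{merge} with $\delta=\sqrt\Delta$. All neighbors of agents in $\J$ now lie in $\J$. If $(k,\tau+1)$ is relevant, then $v_k(\tau+1)\le v_i(t)$ by Lemma \ref{route}, while $v_j(\tau)\ge\vmin(s)$ for all $j$. So \eqref{small} follows from \eqref{arc}. If $(k,\tau+1)$ is not relevant, agent $k$ hears only itself and does not move, so \eqref{small} is trivial. Finally, every route to $i$ over $[s,t]$ survives, so the union graph is connected on $\J$.

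With $a=(\bar\kappa+2)^{m-1}$, Lemma \ref{merge} now provides a $z\in\X_\J$ such that $|x_j(s)-z|^2\le(a-1)^2\Delta\le(a^2-1)\Delta$ for all $j\in\J$. \done

\subsection{Convergence Rate}\label{rate}

The two halves of Theorem \ref{sharp} mirror each other. In the first, time averages of the estimates form a scaled admissible placement. In the second, an extremal placement is turned into an equation.

\pf{Theorem \ref{sharp}, part 1} Every interval of length at least $d$ is complete. Fix a time $s$ and an integer $T\ge1$, and put $\Delta=\vmin(s+T+d)-\vmin(s)$. By Lemma \ref{route},
\begin{equation}\label{range}
\vmin(s)\le v_j(\tau)\le\vmin(s)+\Delta,\qquad j\in\mathbf m,\quad s\le\tau\le s+T.
\end{equation}
For $\tau\in\{s,s+T\}$, let $y(\tau)$ be the estimate at time $\tau+d$ of an agent whose level is then the lowest. Lemma \ref{route} gives $|x_j(\tau)-y(\tau)|\le\sqrt{d\Delta}$ for all $j$. Define
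\[
a_j=\frac1T\sum_{\tau=s}^{s+T-1}x_j(\tau),\qquad a_j^+=\frac1T\sum_{\tau=s}^{s+T-1}x_j(\tau+1),\qquad g=\frac{y(s+T)-y(s)}T .
\]
Then $a_j\in\X_j$. Since $a_j^+-a_j=(x_j(s+T)-x_j(s))/T$,
\begin{equation}\label{drift}
|a_j^+-a_j-g|\le2\sqrt{d\Delta}/T.
\end{equation}

Let $\mathbb C$ be a directed cycle with $k$ arcs. Each of its vertices is the head of one arc and the tail of one arc. So by convexity, \eqref{arc} and \eqref{range},
\begin{align*}
\sum_{(j,i)\in\mathbb C}|a_i^+-a_j|^2
&\le\frac1T\sum_{\tau=s}^{s+T-1}\sum_{(j,i)\in\mathbb C}\big(v_i(\tau+1)-v_j(\tau)\big)\\
&=\frac1T\sum_{(j,i)\in\mathbb C}\big(v_i(s+T)-v_i(s)\big)\le\frac{k\Delta}T .
\end{align*}
The differences $a_i-a_j$ sum to zero around $\mathbb C$, so adding $g$ to each of them cannot decrease the sum of their squared norms. From this, \eqref{drift} and Minkowski's inequality,
\[
\Big(\frac1k\sum_{(j,i)\in\mathbb C}|a_i-a_j|^2\Big)^{1/2}\le\Big(\frac1k\sum_{(j,i)\in\mathbb C}|a_i+g-a_j|^2\Big)^{1/2}\le\omega,
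\]
where $\omega=\sqrt{\Delta/T}\,(1+2\sqrt{d/T})$.

If $\omega>0$, the points $a_j/\omega$ are thus an admissible placement. If $\omega=0$, the $a_j$ coincide, by strong connectivity. In either case some point $c$ satisfies $|a_j-c|\le\omega\sqrt\chi$ for all $j$. By \eqref{kappa} there is a $z\in\X$ with $|c-z|\le\kappa\omega\sqrt\chi$. Also $|x_j(s)-a_j|\le\sqrt{T\Delta}$, by \eqref{range} and Lemma \ref{route} applied along self-arcs. Therefore $|x_j(s)-z|^2\le(M-1)\Delta$ for all $j$, where
\[
M=1+\frac1T\Big((\kappa+1)\sqrt\chi\,\big(1+2\sqrt{d/T}\big)+T\Big)^2 .
\]
In view of \eqref{range}, Lemma \ref{gap} gives $G(s+T+d)\le e^{-1/M}G(s)$.

Since $s$ is arbitrary and $|x_i(t)-x^*|^2\le4G(t)$, the errors are $O(e^{-t/(2\theta)})$, where
\[
\theta=(T+d)M=\Big(1+\frac dT\Big)\Big[T+\Big((\kappa+1)\sqrt\chi\,\big(1+2\sqrt{d/T}\big)+T\Big)^2\Big].
\]
Take $T=\lceil\kappa^{2/3}\rceil$. Then each of $1/T$, $1/\sqrt T$, $1/\kappa$, $T/\kappa$ and $T/\kappa^2$ is at most $2\kappa^{-1/3}$. Hence $\theta\le\chi\kappa^2(1+C\kappa^{-1/3})$ for all $\kappa\ge1$, with $C$ depending only on $d$ and $\chi$. \done

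\pf{Theorem \ref{sharp}, part 2} Take an admissible placement in $\R^m$ which attains $\chi$, and translate it so that its smallest enclosing ball is centered at $0$. The center of that ball lies in the convex hull of the points on its boundary. So there are convex weights $p_i$, supported on indices with $|u_i|^2=\chi$, such that $\sum_ip_iu_i=0$. Define $\mu>0$ and $h_i\in\R^{m+1}$ by
\[
\mu^2=\frac1{\chi(\kappa^2-1)},\qquad h_i=\begin{bmatrix}1\\ \mu u_i\end{bmatrix}.
\]
Let $A_i=I-h_ih_i'/|h_i|^2$ and $b_i=0$, so that $\X_i$ is the line spanned by $h_i$.

We first compute the condition number. The matrix $\sum_ip_ih_ih_i'$ is block diagonal, with blocks $1$ and $\mu^2\sum_ip_iu_iu_i'$. Its norm is $1$ because $\mu^2\chi<1$. Also $|h_i|^2\le\kappa^2/(\kappa^2-1)$, with equality when $p_i>0$. Consequently, for every $y$,
\[
\max_i\dist(y,\X_i)^2\ge|y|^2-\sum_ip_i\frac{(h_i'y)^2}{|h_i|^2}\ge\frac{|y|^2}{\kappa^2}.
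\]
Equality holds when $y$ is the first coordinate vector. So $\X=\{0\}$ and the condition number is exactly $\kappa$.

Let $\alpha_{ij}$ be the angle between $h_i$ and $h_j$. It is acute, since $h_i'h_j\ge1-\mu^2\chi>0$. Because $|h_j|\ge1$,
\[
\sin^2\alpha_{ij}\le|h_i-h_j|^2=\mu^2|u_i-u_j|^2\le\frac4{\kappa^2-1}.
\]
Using $1-q\ge e^{-q/(1-q)}$ for $0\le q<1$, we obtain
\begin{equation}\label{cos}
\cos\alpha_{ij}\ge\exp\Big(-\frac{|u_i-u_j|^2}{2\chi(\kappa^2-5)}\Big).
\end{equation}

Start from $x_i(1)=h_i/|h_i|$. Under \eqref{family} we have $x_i(t)=c_i(t)h_i/|h_i|$, where $c_i(1)=1$ and
\[
c_i(t+1)=\sum_{j\in\cN_i}w_{ij}(t)c_j(t)\cos\alpha_{ij}\ge\min_{j\in\cN_i}c_j(t)\cos\alpha_{ij}.
\]
By induction, $c_i(t)$ is at least the product of the cosines along some walk with $t-1$ arcs. This walk can be closed by adding at most $d$ arcs. By \eqref{adm}, the sum of $|u_k-u_j|^2$ over its arcs $(j,k)$ is then at most $t+d$. The claim follows from \eqref{cos}. \done

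\section{Tracking}\label{track}

Because \eqref{rule} recovers from any state, it can follow a moving solution. Let $A(t)x=b(t)$ have a unique solution $x^*(t)$ for each $t$, and let $P_i(t)$ be the orthogonal projection on $\ker A_i(t)$. As in \cite{mlm}, suppose agent $i$ knows $(A_i(t+1),b_i(t+1))$ at time $t$. It uses the solution set of this pair as $\X_i$ in \eqref{rule}, starting from a solution of $A_i(1)x=b_i(1)$. It is asked in \cite{mlm} how slow the variation must be and how large the tracking gain is. For the present algorithm both can be bounded explicitly.

\begin{proposition}\label{tr}
Suppose every interval of length $d$ is complete, and every equation $A(t)x=b(t)$ has a unique solution and condition number at most $\kappa$. Suppose also that, for all $i$ and $t$,
\[
|P_i(t+1)-P_i(t)|\le\frac1{2\kappa d},\qquad|x^*(t+1)-x^*(t)|\le\eta .
\]
Then $\limsup_{t\to\infty}\max_i|x_i(t)-x^*(t)|\le21\kappa^2d^2\eta$.
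\end{proposition}

\pf{Proposition \ref{tr}} Lemma \ref{step} concerns a single step, so it and Lemma \ref{route} remain valid. Put
\[
e_i(t)=x_i(t)-x^*(t),\qquad r(t)=\max_i|e_i(t)|,\qquad H(t)=\Phi(x^*(t),t).
\]
Taking $y=x^*(t+1)$ in \eqref{ball} and \eqref{avg} gives $r(t+1)\le r(t)+\eta$ and $H(t+1)\le H(t)+2\eta r(t)+\eta^2$. Fix $s$ and write $r=r(s)$. Summing over $2d$ steps,
\[
H(s+2d)\le H(s)+4d\eta r+4d^2\eta^2 .
\]

Choose $j$ with $H(s)=v_j(s)+a^2$, where $a=|e_j(s)|\le r$. By \eqref{kappa}, some $k$ has $|(I-P_k(s))e_j(s)|\ge a/\kappa$. Hence $|(I-P_k(s+d))e_j(s)|\ge a/(2\kappa)$. Since $(I-P_k(s+d))e_k(s+d)=0$, it follows that
\[
|x_k(s+d)-x_j(s)|\ge\max\Big\{\frac a{2\kappa}-d\eta,\ 0\Big\}.
\]
The square of the right side is at least $a^2/(4\kappa^2)-d\eta a$. With $\beta=1/(4\kappa^2d)$, two applications of Lemma \ref{route} now give
\[
\vmin(s+2d)\ge v_k(s+d)\ge v_j(s)+\beta a^2-\eta a .
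\]
Therefore
\begin{align*}
r(s+2d)^2\le H(s+2d)-\vmin(s+2d)&\le(1-\beta)r^2+5d\eta r+4d^2\eta^2\\
&\le\Big(1-\frac\beta2\Big)r^2+\frac{27d^2\eta^2}{2\beta}.
\end{align*}
The last step uses $5d\eta r\le\beta r^2/2+25d^2\eta^2/(2\beta)$ and $4\le1/\beta$. As $s$ is arbitrary, $\limsup_tr(t)\le\sqrt{27}\,d\eta/\beta\le21\kappa^2d^2\eta$. \done

The levels may grow without bound during tracking, but only their differences affect the estimates.

\section{Asynchronous Operation}\label{asynch}

Suppose each agent applies \eqref{rule} at its own event times, reading its neighbors' states without delay. Suppose also that every bounded time interval contains finitely many events. Following \cite{mlm}, list all event times in increasing order, and give agent $i$ the neighbor set $\{i\}$ at those which are not its own. An agent who hears only itself keeps its state, so the resulting system is exactly \eqref{rule}. Theorem \ref{main} and part 1 of Theorem \ref{weak} therefore apply to it.

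In particular, on a fixed strongly connected graph it is enough that every agent update infinitely often. No bound on the time between an agent's updates is needed.

\section{Linear Inequalities}\label{ineq}

Now let the $\X_i$ be closed convex sets with a common point, and define $\kappa$ and $\bar\kappa$ by \eqref{kappa} as before. The last term in \eqref{expand} is then nonnegative on $\X_i$, so \eqref{avg} holds with $\le$ in place of $=$. This is all that Lemma \ref{gap} uses. Neither the rest of the proof of Theorem \ref{main} nor that of Theorem \ref{sharp}, part 1, requires the sets to be affine. Hence these two results and Corollary \ref{poly} hold whenever $\bar\kappa$ is finite.

By Hoffman's theorem \cite{hoffman}, the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. So $\bar\kappa$ is finite for polyhedra, although it may now depend on the right-hand sides. The same three results thus hold for every feasible finite system of linear equations and inequalities.

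\section{Concluding Remarks}

One scalar per agent is enough to choose good weights for the algorithm of \cite{mlm}. With it, no bound on the connectivity windows is needed. When there is such a bound, the convergence time is polynomial. On each fixed strongly connected graph, the worst case rate is asymptotically the best that any convex weights can deliver.

Three questions remain open. The contraction which is uniform over all window lengths is exponentially weak in $m$, and we do not know whether this is avoidable. For windows of length $l$, a factor of order $l$ separates our polynomial upper bound from the lower bound. Finally, we have not treated communication delays, or equations which have no solution.

\end{document}
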